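\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{Causal Bandit over Unknown Graphs:\\ Minimax Regret without an Identifiability Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal bandit, a learner experiments sequentially to find the variable with the largest effect on a reward. We consider a Gaussian directed acyclic graph (DAG) with $K$ manipulable variables and unknown structure, where each of $T$ rounds yields $m$ experimental and $n$ observational samples. Zhao and Zhou obtained a regret bound whose leading term is free of $K$. Their result requires a known gap $\delta>0$ between valid and invalid adjustment sets, and its remainder grows like $K\log T/(m\delta^2)$. We remove the gap assumption and the polynomial dependence on $K$. For well-conditioned models of maximum degree $d$ and $n\ge m$, a polynomial-time algorithm has regret $O(\sqrt{DT\log(KT)/m})$ with $D=\min\{K,d^2\}$, plus a term that is logarithmic in $KT$ for fixed $d$. Neither faithfulness nor a minimum edge weight is assumed. When a gap is known, the main terms improve to $\sqrt{T/n}+\min\{\sqrt{DT/m},D/(m\delta)\}$, up to logarithms. We prove matching lower bounds for large $T$ and small $\delta$, so the effective number of arms is $\min\{K,d^2\}$.
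\end{abstract}

\section{Introduction}

\subsection{Multi-armed bandit}

A learner who chooses repeatedly among $K$ unrelated actions has to try all of them. Over $T$ rounds this costs a regret of order $\sqrt{KT}$ in the worst case~\cite{auer2002b}. Upper confidence bound (UCB) methods~\cite{auer2002a} and elimination methods~\cite{evendar,auerortner} attain this order up to logarithmic factors. A smaller regret is possible only if the same data are informative about many actions.

\subsection{Causal bandit}

A causal model is one source of such shared information. Lattimore et al.~\cite{lattimore} took the arms to be interventions in a known causal graph, and Varici et al.~\cite{varici23} studied linear structural equation models (SEMs) with a known graph.

When the graph is unknown, most guarantees rest on a separation condition. Lu et al.~\cite{lu} and Konobeev et al.~\cite{konobeev} search for the parents of the reward in discrete models whose causal effects are bounded away from zero. Lu et al.\ also show that the unstructured rate returns when their conditions are dropped. Shahverdikondori et al.~\cite{shah} give nearly matching worst-case bounds for general discrete models. For binary linear models, Feng et al.~\cite{feng} obtain regret $\widetilde O(\sqrt T)$ with a minimum edge weight and $\widetilde O(T^{2/3})$ without one. Yan and Tajer~\cite{yan} treat linear SEMs under soft interventions. They assume that an intervention shifts the mean of every descendant by a known amount, and their bound has an additive term linear in the number of nodes. More recently, Park and Lee~\cite{park} prune arms using a given Markov equivalence class, and Xu and Zhang~\cite{xu} learn a linear Gaussian model by adaptive interventions under a minimum edge strength.

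The work closest to ours is that of Zhao and Zhou~\cite{zz}, whose setting we adopt. Their backdoor-adjustment UCB (BA-UCB) algorithm compares experimental and observational estimates to find an adjustment set for each arm, and then estimates all arms from observational data. They assume that every invalid candidate set has bias at least $2\delta$, and the algorithm is tuned with $\delta$. Let $\bar n$ be the number of observational samples per round, prior data included. For $n\ge m$, the bound in their Theorem~2 has the form
\begin{equation}\label{eq:zz}
O\Big(\sqrt{T\log T/\bar n}\Big)+O\Big(\frac{K\log T}{m\delta^2}\Big)+C_4 .
\end{equation}
Here $C_4$ contains a term of order $(n\delta^2)^{-2}$, a term that can be exponential in the size of a regression neighborhood, and a term governed by the smallest nonzero regression coefficient. We know of no later improvement in this setting.

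\subsection{Contributions of this work}

A single weak edge can make $\delta$ arbitrarily small. Even for a fixed $\delta$, the bound \eqref{eq:zz} is linear in $K$, since BA-UCB experiments on every variable. It is therefore natural to ask whether a regret free of $K$ can be guaranteed uniformly over models.

We answer this question in terms of the maximum degree $d$. Put $D=\min\{K,d^2\}$ and $L=\log((K+1)T)$. For $\bar n\ge m$, our \emph{screened backdoor elimination} (SBE) algorithm has regret
\begin{equation}\label{eq:ours}
O\bigg(\sqrt{\frac{TL}{\bar n}}+\min\Big\{\sqrt{\frac{DTL}{m}},\ \frac{DL}{m\delta}\Big\}+R_0\bigg),
\end{equation}
where the constant depends only on bounds for the eigenvalues of the covariance matrix, and $R_0=O(L)$ for fixed $d$. This improves on \eqref{eq:zz} in three ways.

First, $\delta=0$ is allowed, and then no separation of any kind is assumed. For fixed $d$ the bound depends on $K$ only through $\log K$, so it remains useful when there are far more arms than rounds. Second, with no restriction on the degree, everything after the first term of \eqref{eq:zz} is replaced by $O(KL/(m\delta)+K)$. Third, \eqref{eq:ours} is minimax optimal up to a factor $L$ when $T$ is large and $\delta$ is small. In particular, $d^2$ cannot be replaced by $d$.

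Section~\ref{sec:setup} formulates the problem, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:regret} states its guarantees. Lower bounds follow in Section~\ref{sec:lower}, latent confounders in Section~\ref{sec:latent}, and open questions in Section~\ref{sec:disc}. Complete proofs are in the supplementary material.

\section{Problem formulation}\label{sec:setup}

Let $p=K+1\ge3$, and let $X=(X_1,\dots,X_p)^\top$ follow the linear SEM
\begin{equation}\label{eq:sem}
X=B^\top X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad \Omega=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2).
\end{equation}
The nonzero entries $\beta_{ij}$ of $B$ are the edges $i\to j$ of an unknown DAG, with parent sets $\pa(j)$ and child sets $\ch(j)$. Write $\Sigma=\Cov(X)$ and $\Theta=\Sigma^{-1}$. The reward is $Y=X_p$, which may have children.

We use the arm set of \cite[Section~2]{zz} with both signs. Arm $(i,x)$ is the intervention $do(X_i=x)$, for $i\le K$ and $x\in\{-1,1\}$. Its mean reward is $\mu_{(i,x)}=x\gamma_i$, where $\gamma_i$ is the total effect of $X_i$ on $Y$. The best mean is $\mu^*=\max_{i\le K}|\gamma_i|$, and the \emph{gap} of an arm $a$ is $\mu^*-\mu_a$.

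The learner starts with $n_0\ge0$ observational samples. In round $t$ it chooses an arm $A_t$, and receives $m\ge1$ samples of the vector $X$ under $A_t$ together with $n$ observational samples. All samples are independent given the arms. The cumulative regret is
\[
\Reg_T=T\mu^*-\sum_{t=1}^T\E\,\mu_{A_t}.
\]
We spread the prior data evenly over the rounds and set
\[
\bar n=n+\lfloor n_0/T\rfloor,\qquad \bar m=\min\{m,\bar n\},\qquad L=\log(pT),
\]
assuming $\bar n\ge1$. For $i\notin S$, let $\gamma_i(S)$ be the coefficient of $X_i$ in the population regression of $Y$ on $(X_i,X_S)$. It is zero if $p\in S$. Adjustment for the parents is valid: $\gamma_i(\pa(i))=\Cov(Y,\varepsilon_i)/\omega_i^2=\gamma_i$.

The algorithm is given $T$, a degree bound $d\in\{1,\dots,K\}$, an eigenvalue bound $\kappa\ge1$ and a number $\delta\in[0,1]$, whose roles are specified in Section~\ref{sec:main}. Throughout, $D=\min\{K,d^2\}$, $e_i$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean or operator norm.

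\section{The SBE algorithm}\label{sec:alg}

\subsection{The main idea}

Define $u_i=(I-B)e_i$ and $a_i=(I-B)^{-\top}e_i$. The vector $u_i$ is supported on $\{i\}\cup\pa(i)$ and has $i$th entry $1$. The vector $a_i$ is the mean of $X$ under $do(X_i=1)$. The factorization $\Theta=(I-B)\Omega^{-1}(I-B)^\top$ gives
\begin{equation}\label{eq:dual}
\Theta a_i=u_i/\omega_i^2 .
\end{equation}
Hence an experiment on $X_i$ reveals the parents of $i$ without a search over subsets. The same factorization is used in \cite{varici21} to find intervention targets and their parents from changes in the precision matrix.

In a well-conditioned model, only $O(d^2)$ nodes have an effect comparable to $\mu^*$ (Lemma~\ref{lem:structure}). The difficulty is to find them when $\mu^*$ is small. Testing each node separately costs a regret of order $K/(m\mu^*)$, which can be as large as $\sqrt{KT/m}$. We use instead the expansion
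\begin{equation}\label{eq:expand}
\Sigma e_p=\omega_p^2e_p+\sum_{j\le K}\zeta_ja_j,\qquad \zeta_j=\omega_j^2\gamma_j+\omega_p^2\beta_{pj}.
\end{equation}
The coefficient $\zeta_j$ is a multiple of $\gamma_j$, except at the children of $Y$. The left side can be estimated precisely from observational data, but precise estimates of all the $a_j$ are too costly.

We therefore solve \eqref{eq:expand} by iterative refinement. Let $\Pi$ set the $p$th coordinate of a vector to zero, and for $b\in\mathbb R^K$ define the residual $r(b)=\Pi(\Sigma e_p-\sum_jb_ja_j)$. With $\gamma=(\gamma_1,\dots,\gamma_K)^\top$,
\begin{equation}\label{eq:refine}
b_i+u_i^\top r(b)=\zeta_i+\beta_{pi}\,\gamma^\top(\zeta-b),\qquad i\le K .
\end{equation}
An error in $u_i$ is multiplied by the residual, which shrinks as $b$ improves. A rough estimate of $u_i$ is thus enough at every target accuracy. We keep $b$ $d$-sparse, as in iterative hard thresholding~\cite{iht}, so the residual needs precise experiments on only $d$ nodes. Finally, $u_i^\top r(b)$ is negligible unless a short chain of noticeable covariances joins $i$ to a large entry of the residual. The other nodes need no experiment.

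\subsection{Identification of backdoor adjustment sets}\label{sec:parents}

Every estimate uses a fresh batch of data. A batch of $N$ experimental samples is obtained by playing the required arm for $\lceil N/m\rceil$ rounds. A batch of $N$ observational samples is obtained by playing any arm not yet eliminated for $\lceil N/\bar n\rceil$ rounds. Let $N(t)=\lceil C_0L/t^2\rceil$, where $C_0$ depends only on $\kappa$.

From a batch under arm $(i,x)$, let $\hat a_i$ be $x$ times the sample mean, and let $\hat\gamma_i$ be its $p$th entry. We take $x=1$ unless an arm is specified. From an observational batch, let $\widehat\Sigma$ be the sample second-moment matrix.

The routine $\textsc{Parents}(V,\rho)$, for a node set $V$ and $\rho\in(0,1]$, sets $t=\rho/(16\kappa^3)$ and proceeds as follows.
\begin{enumerate}
\item From $DN(t)$ observational samples, estimate the columns of $\Theta$ by the linear programs of Cai et al.~\cite{clime}:
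\begin{equation}\label{eq:clime}
\hat\vartheta_k\in\operatorname{argmin}\big\{\|v\|_1:\ \|\widehat\Sigma v-e_k\|_\infty\le t/(512\kappa\sqrt D)\big\},\qquad k\le p.
\end{equation}
\item For each $i\in V$, compute $\hat a_i$ from $N(t)$ experimental samples. Form the vector with entries $\hat\vartheta_k^\top\hat a_i/\hat\vartheta_i^\top\hat a_i$, $k\le p$. Set its entries of magnitude at most $\rho/2$ to zero, and return the result as $\hat u_i$.
\end{enumerate}
The proposed adjustment set is $S_i=\supp(\hat u_i)\setminus\{i\}$. With high probability, it contains only parents of $i$ and includes every parent whose weight exceeds $\rho$ in magnitude. If there is a gap $\delta>0$ and $\rho=\delta/\kappa^3$, such a set is exactly valid even when weak parents are missing (Lemma~\ref{lem:valid}).

\subsection{Algorithm description}

Algorithm~\ref{alg:screen} produces a list of $O(D)$ nodes that contains the best ones. Its constants $\epsilon_1,\rho_0,\lambda,h$ depend only on $d$ and $\kappa$, and are given in Section~\ref{sec:const}. Algorithm~\ref{alg:sbe} runs phased elimination~\cite{evendar,auerortner} on this list, and switches to observational estimates once the surviving gaps are at most $\delta$. For $\delta=0$ it never switches. Play stops after round $T$, even inside a batch. If a computation is undefined, the remaining arms are chosen arbitrarily.

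\begin{algorithm}[ht]
\caption{Screening}\label{alg:screen}
\begin{algorithmic}[1]
\State If $d^2\ge K$, \Return $\cL=\{1,\dots,K\}$.
\State Compute $\widehat\Sigma$ from $N(\lambda)$ observational samples. Let $\Gamma$ be the graph on $\{1,\dots,p\}$ that joins $j\ne k$ when $|\widehat\Sigma_{jk}|>2\lambda$. Set $b=0$ and $\epsilon=\epsilon_1$.\label{l:graph}
\Loop
\State Set $\nu=\epsilon/(10\kappa\sqrt d)$. From batches of size $N(\nu/2)$, compute a new $\widehat\Sigma$ and $\hat a_j$ for $j\in\supp(b)$. Put $\hat r=\Pi(\widehat\Sigma e_p-\sum_jb_j\hat a_j)$.\label{l:resid}
\State Let $H=\{k:|\hat r_k|>2\nu\}$ and $V=\{i\le K:\operatorname{dist}_\Gamma(i,H)\le h\}$.
\State Run $\textsc{Parents}(V,\rho_0)$. Put $z_i=b_i+\hat u_i^\top\hat r$ for $i\in V$, and $z_i=b_i$ for the other $i\le K$.\label{l:z}
\State Let $\cL=\{i:|z_i|>2\epsilon\}$. For $i\in\cL$, compute $\hat\gamma_i$ from $N(\epsilon)$ experimental samples.\label{l:test}
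\State If $|\hat\gamma_i|>4\kappa\epsilon$ for some $i\in\cL$, \Return $\cL$.
\State Let $b$ be $z$ with all but its $d$ entries of largest magnitude set to zero. Halve $\epsilon$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{SBE for Gaussian DAGs}\label{alg:sbe}
\begin{algorithmic}[1]
\State Obtain $\cL$ from Algorithm~\ref{alg:screen}. Set $\mathcal S=\cL\times\{-1,1\}$ and $\epsilon=\kappa/2$.
\Loop\ (playing only arms in $\mathcal S$)
\If{$8\epsilon>\delta$}
\State Estimate the mean of each arm in $\mathcal S$ from $N(\epsilon)$ experimental samples.
\Else
\State On the first visit, run $\textsc{Parents}(V,\delta/\kappa^3)$ on the set $V$ of nodes that have an arm in $\mathcal S$, and store the sets $S_i$.
\State For all $(i,x)\in\mathcal S$, estimate the mean by $x$ times the least-squares estimate of $\gamma_i(S_i)$, using one common batch of $d+N(\epsilon)$ observational samples.
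\EndIf
\State Remove from $\mathcal S$ the arms whose estimate is more than $2\epsilon$ below the largest. Halve $\epsilon$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}
SBE needs only linear programs, least squares and breadth-first search, so it runs in polynomial time. It uses the whole vector $X$ observed in an experiment. This is the usual feedback in causal bandits and is also used in \cite[Remark~1]{zz}, although the version of BA-UCB analyzed there reads only $Y$ from experimental samples.
\end{remark}

\section{Regret analysis}\label{sec:regret}

\subsection{Main results}\label{sec:main}

\begin{assumption}\label{ass:model}
$X$ follows \eqref{eq:sem}. Every node, including $Y$, has at most $d$ parents and at most $d$ children. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

The choice $d=K$ allows every DAG. The extreme eigenvalues of $\Sigma$ also enter the tuning and the constants of BA-UCB. The next assumption is optional, since it always holds with $\delta=0$.

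\begin{assumption}[Optional gap]\label{ass:gap}
Either $\mu^*=0$ or $\mu^*\ge2\delta$. Moreover, whenever $|\gamma_i|\ge\mu^*-\delta$ and $S\subseteq\pa(i)$, either $\gamma_i(S)=\gamma_i$ or $|\gamma_i(S)-\gamma_i|\ge2\delta$.
\end{assumption}

\begin{remark}
Zhao and Zhou impose this dichotomy for every $i\le K$ and every subset of $M_i=\{j\ne i:\Theta_{ij}\ne0\}$, and they work with the inclusion $\pa(i)\subseteq M_i$. These conditions imply Assumption~\ref{ass:gap}. The second part is immediate. For the first, suppose $\mu^*>0$ and let $j$ be the last parent of $Y$ in a topological order. Then $\gamma_j=\beta_{jp}\ne0$, $p\in M_j$ and $\gamma_j(\{p\})=0$, so $|\gamma_j|\ge2\delta$. We do not need the inclusion $\pa(i)\subseteq M_i$, which can fail when paths cancel.
\end{remark}

With $C_1$ depending only on $\kappa$, define the start-up cost
\begin{equation}\label{eq:R0}
R_0=\begin{cases}K,& d^2\ge K,\\[2pt]
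\min\big\{K,(2d)^{C_1\log(2d)}\big\}\,(1+d^3L/\bar m),& d^2<K.\end{cases}
\end{equation}
The regret is zero if $\mu^*=0$. Otherwise, let $\Delta$ be the smallest positive gap of an arm. We begin with a case-dependent bound.

\begin{theorem}\label{thm:dep}
Under Assumptions~\ref{ass:model} and~\ref{ass:gap}, with $\mu^*>0$, Algorithm~\ref{alg:sbe} satisfies
\[
\Reg_T\le C\bigg(\frac{L}{\bar n\Delta}+\frac{DL}{\bar m\max\{\Delta,\delta\}}+R_0\bigg),
\]
where $C$ depends only on $\kappa$.
\end{theorem}

Our main result does not involve $\Delta$. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm:indep}
Under Assumptions~\ref{ass:model} and~\ref{ass:gap}, Algorithm~\ref{alg:sbe} satisfies
\[
\Reg_T\le C\bigg(\sqrt{\frac{TL}{\bar n}}+\min\Big\{\sqrt{\frac{DTL}{\bar m}},\ \frac{DL}{\bar m\delta}\Big\}+R_0\bigg),
\]
where $C$ depends only on $\kappa$. In particular, under Assumption~\ref{ass:model} alone, the algorithm with $\delta=0$ has regret at most $2C(\sqrt{DTL/\bar m}+R_0)$.
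\end{theorem}

\subsection{Implications}

Let $n\ge m$, so that $\bar m=m$, and treat $\kappa$ as a constant.

For bounded degree, Theorem~\ref{thm:indep} gives regret $O(\sqrt{TL/m}+L)$ on every model, however weak its edges and whatever cancellations occur. This is $o(T)$ as soon as $\log K=o(T)$. By contrast, \eqref{eq:zz} and the standard bound $\sqrt{KT\log T/m}$ are both uninformative when $K\ge mT$.

For an arbitrary DAG, take $d=K$ and suppose $T\ge p$, so that $L\le2\log T$. Theorem~\ref{thm:indep} then gives
\[
\Reg_T=O\Big(\sqrt{T\log T/\bar n}+\frac{K\log T}{m\delta}+K\Big).
\]
The leading term of \eqref{eq:zz} is kept, $\delta^{-2}$ becomes $\delta^{-1}$, and the three terms of $C_4$ listed after \eqref{eq:zz} disappear.

Theorem~\ref{thm:dep} improves \cite[Theorem~1]{zz} in the same way. There the coefficient of $\log T$ has order
\[
\frac1{n+m}\sum_{a:\mu_a<\mu^*}\frac1{\mu^*-\mu_a}+\frac1{m\delta^2}\sum_a(\mu^*-\mu_a).
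\]
We replace the first sum by its largest term. The second sum equals $2K\mu^*\ge4K\delta$, so the second term is at least $4K/(m\delta)$, whereas ours is at most $D/(m\delta)$.

\subsection{Proof outline}

The central step is to show that Algorithm~\ref{alg:screen} maintains $\|\zeta-b\|=O(d\epsilon)$. The residual then has norm $O(d\epsilon)$, so estimates of $u_i$ with error of order $1/d$ evaluate \eqref{eq:refine} to within $\epsilon$. It follows that $\cL$ has $O(d^2)$ elements and contains every node whose effect exceeds $3\kappa\epsilon$ in magnitude. If the test finds no large effect, then $\mu^*=O(\epsilon)$ and $\|\gamma\|=O(d\epsilon)$. In that case $\zeta$ is close to a $d$-sparse vector, and thresholding restores the invariant at scale $\epsilon/2$.

In both algorithms, a round played at scale $\epsilon$ costs $O(\epsilon)$, apart from the first screening pass. The theorems follow by summing over the scales.

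\section{Lower bounds}\label{sec:lower}

Let $\Reg_T^*$ be the infimum over policies of the largest regret among models satisfying Assumptions~\ref{ass:model} and~\ref{ass:gap}.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,c>0$, and constants $c_d>0$ depending only on $d$, such that the following hold for $\kappa\ge\kappa_0$ and $0\le\delta\le1/4$.
\begin{enumerate}
\item[(a)] If $d\ge2$, then $\Reg_T^*\ge c\sqrt{T/(\bar n+m)}$.
\item[(b)] If $d\delta^2+d^2/(mT)\le c$, then $\Reg_T^*\ge c\min\{\sqrt{dT/m},\,d/(m\delta)\}$. This holds even if $\Sigma$ is revealed to the learner.
\item[(c)] Let $\tau=\delta+(mT)^{-1/2}$. If $\tau+(n/m)\tau^2+n_0\tau^4\le c_d$, then
\[
\Reg_T^*\ge c\min\{\sqrt{DT/m},\ D/(m\delta)\}.
\]
\end{enumerate}
\end{theorem}

Part (b) with $d=K$ shows that no amount of observational data yields a $K$-free bound uniformly over all DAGs. Some restriction, such as bounded degree, is therefore necessary. Part (c) is the harder statement. It uses order $d^2$ nearly tied nodes, indexed by the points of a finite affine plane, any one of which becomes the best when a few weak edges are rearranged.

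\begin{corollary}\label{cor:minimax}
Fix $d\ge2$, $\kappa\ge\kappa_0$, $n_0$ and $n\ge m$. There is $\tau_0>0$ such that, for all $K\ge d$ and all $\delta\ge0$ and $T$ with $\delta+T^{-1/2}\le\tau_0$,
\[
c'\Phi\le\Reg_T^*\le C'L\Phi,\qquad \Phi=\sqrt{\frac T{\bar n}}+\min\Big\{\sqrt{\frac{DT}m},\ \frac D{m\delta}\Big\},
\]
where $c'>0$ is absolute and $C'$ depends only on $\kappa$.
\end{corollary}

The lower bound is the average of parts (a) and (c). The upper bound follows from Theorem~\ref{thm:indep}, because $R_0/L$ is bounded by a function of $d$ and $\kappa$, and $\Phi$ exceeds that bound when $\tau_0$ is small.

\section{Latent confounders}\label{sec:latent}

Zhao and Zhou also allow correlated errors, still under their gap assumption. Without a gap, one confounded edge is enough to embed the usual $K$-armed lower bound. Theorem~\ref{thm:indep} therefore cannot extend to that model.

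\begin{proposition}\label{prop:latent}
Allow a nondiagonal $\Omega$ in \eqref{eq:sem}, and let $mT\ge K$. For every policy and all $n_0,n$, there is a model with $\Sigma=I$, one directed edge and one pair of correlated errors, on which $\Reg_T\ge c\sqrt{KT/m}$. Here $c>0$ is absolute.
\end{proposition}

\section{Discussion}\label{sec:disc}

An unknown, well-conditioned Gaussian DAG of degree $d$ behaves in the worst case like a bandit with $\min\{K,d^2\}$ arms. An identifiability gap is not needed for this reduction. Its role is to let observational data replace experiments once the remaining differences fall below $\delta$.

Several questions remain. The start-up cost $R_0$ is quasi-polynomial in $d$ when $K$ is very large, and we do not know whether it can be made polynomial. Theorem~\ref{thm:lower}(c) limits the amount of observational data; with $\Sigma$ known exactly, our results place the effective number of arms only between $d$ and $d^2$. Optimality is shown for $n\ge m$ and up to a logarithm. Finally, SBE takes $T$, $d$, $\kappa$ and any positive $\delta$ as inputs, and its screening analysis relies on both signs of each intervention being available.

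\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}\Large Supplementary Material: Proofs and Technical Details\end{center}

\section{Constants in the algorithm}\label{sec:const}

Algorithm~\ref{alg:screen} uses
\[
M=150\kappa^6,\quad \epsilon_1=\frac{2\kappa^2}{Md},\quad \rho_0=\frac1{2\kappa Md^{3/2}},\quad \lambda=\frac1{24\kappa^4Md^2},\quad h=\big\lceil4\kappa^2\log(8\kappa^3Md)\big\rceil .
\]
The constant $C_0$ is fixed in Lemma~\ref{lem:conc}, and $C_1\ge3$ is fixed in Lemma~\ref{lem:screen}. In Sections~\ref{sec:general}--\ref{sec:upperproof}, Assumption~\ref{ass:model} is in force, and $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

\section{Some general bounds}\label{sec:general}

Write $U=I-B$ and $A=U^{-1}$. The $u_i$ are the columns of $U$ and the $a_i$ are the rows of $A$. Thus $u_i^\top a_j=\mathbf 1\{i=j\}$, and the $p$th entry of $a_i$ is $\gamma_i$ for $i\le K$.

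\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(i)] $\omega_i^2\in[1/\kappa,\kappa]$ and $\|U\|,\|A\|\le\kappa$. Each column of $\Theta$ has at most $4D$ nonzero entries.
\item[(ii)] Under $do(X_i=x)$, $X$ is Gaussian with mean $xa_i$ and a covariance matrix of norm at most $4\kappa^3$.
\item[(iii)] $\|\gamma\|\le\min\{\kappa,\,2\kappa^2d\mu^*\}$ and $\|\zeta\|\le2\kappa^2$.
\item[(iv)] The identities \eqref{eq:dual}, \eqref{eq:expand} and \eqref{eq:refine} hold, and $\|r(b)\|\le\kappa\|\zeta-b\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The conditional variance of one coordinate given any others lies in $[1/\kappa,\kappa]$, and $\omega_i^2=\Var(X_i\mid X_{\pa(i)})$. Hence $\Theta=U\Omega^{-1}U^\top\succeq UU^\top/\kappa$ and $\Sigma=A^\top\Omega A\succeq A^\top A/\kappa$, which give the norm bounds. Rows and columns of $U$ have at most $d+1$ nonzero entries. So a column of $\Theta$ has at most $\min\{p,(d+1)^2\}\le4D$.

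(ii) If $X^0$ is an observational sample, then $X^0+(x-X_i^0)a_i$ has $i$th coordinate $x$ and satisfies all the other structural equations. Its covariance has norm at most $\kappa\|I-a_ie_i^\top\|^2\le4\kappa^3$.

(iii) Pad $\gamma$ with a zero in position $p$. Then $\gamma=Ae_p-e_p=\Pi Ae_p$, so $\|\gamma\|\le\kappa$. The vector $U\gamma=Be_p$ has at most $d$ nonzero entries. Each is at most $\sqrt{2d}\,\kappa\mu^*$ in magnitude, since a row of $U$ has $\ell_1$ norm at most $\sqrt{2d}\,\kappa$. Hence $\|\gamma\|\le\kappa\|U\gamma\|\le2\kappa^2d\mu^*$. Finally, the $p$th row of $B$ has norm at most $\kappa$, so $\|\zeta\|\le\kappa^2+\kappa^2$.

(iv) Identity \eqref{eq:dual} is $\Theta A^\top=U\Omega^{-1}$. From $\Sigma=\sum_j\omega_j^2a_ja_j^\top$ we get $\Sigma e_p=\omega_p^2a_p+\sum_{j\le K}\omega_j^2\gamma_ja_j$. The $p$th row of $A=I+BA$ reads $a_p=e_p+\sum_j\beta_{pj}a_j$, and \eqref{eq:expand} follows. Consequently
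\[
r(b)=\Pi\sum_{j\le K}(\zeta_j-b_j)a_j=\sum_{j\le K}(\zeta_j-b_j)(a_j-\gamma_je_p).
\]
The first expression gives the norm bound. Multiplying the second by $u_i^\top$ and using $u_i^\top e_p=-\beta_{pi}$ gives \eqref{eq:refine}.
\end{proof}

\begin{lemma}\label{lem:conc}
If $C_0=C_0(\kappa)$ is large enough, then for $t\in(0,\kappa]$ each of the following statements holds with probability at least $1-T^{-2}$.
\begin{enumerate}
\item[(a)] For a fixed $b$ with $\|b\|\le4\kappa^2$, and independent batches of size $N(t)$, $\|\sum_jb_j(\hat a_j-a_j)\|_\infty\le t$.
\item[(b)] For fixed $v_1,\dots,v_p$ of norm at most $2\kappa$, and a batch of size $N(t)$, $\max_k|v_k^\top(\hat a_i-a_i)|\le t$.
\item[(c)] With $N(t)$ observational samples, $\max_{j,k}|\widehat\Sigma_{jk}-\Sigma_{jk}|\le t$.
\item[(d)] With $DN(t)$ observational samples, \eqref{eq:clime} is feasible and $\max_k\|\hat\vartheta_k-\Theta e_k\|\le t$.
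\item[(e)] With $d+N(t)$ observational samples, and at most $K$ fixed pairs $(i,S_i)$ with $|S_i|\le d$, every least-squares estimate of $\gamma_i(S_i)$ has error at most $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b), each of the $p$ quantities is a centered Gaussian with variance at most $C/N(t)$, by Lemma~\ref{lem:structure}(ii). A tail bound and a union bound suffice. Part (c) follows in the same way from Bernstein's inequality, since a product of two Gaussians of variance at most $\kappa$ is subexponential with norm at most $C$.

For (d) we use the standard argument for the Dantzig selector~\cite{brt}. Put $N=DN(t)$ and $t'=t/(512\kappa\sqrt D)$. The entries of $\widehat\Sigma\Theta-I$ are centered averages of the products $X_j(\Theta X)_k$. By Bernstein's inequality they are all at most $t'$ in magnitude, with probability at least $1-T^{-2}/2$. Then $\Theta e_k$ is feasible. For $v=\hat\vartheta_k-\Theta e_k$, minimality of the $\ell_1$ norm and Lemma~\ref{lem:structure}(i) give $\|v\|_1\le4\sqrt D\|v\|$. Hence
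\[
v^\top\widehat\Sigma v\le2t'\|v\|_1\le8t'\sqrt D\|v\|.
\]
By \cite[Theorem~1]{rwy}, there are absolute constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2N}$, all $w\in\mathbb R^p$ satisfy
\[
(w^\top\widehat\Sigma w)^{1/2}\ge\tfrac14\|\Sigma^{1/2}w\|-9\Big(\max_j\Sigma_{jj}\,\frac{\log p}N\Big)^{1/2}\|w\|_1 .
\]
Since $N\ge C_0DL/\kappa^2$, a large $C_0$ makes this probability at least $1-T^{-2}/2$ and gives $v^\top\widehat\Sigma v\ge\|v\|^2/(64\kappa)$. Thus $\|v\|\le512\kappa\sqrt D\,t'=t$.

In (e), the error is zero if $p\in S_i$. Otherwise it is distributed as $\sigma Z/\sqrt W$, where $Z$ is standard normal, $W$ is an independent chi-squared variable with at least $N(t)$ degrees of freedom, and $\sigma^2=\Var(Y\mid X_i,X_{S_i})/\Var(X_i\mid X_{S_i})\le\kappa^2$. Use $\mathbb P(W\le N(t)/2)\le e^{-N(t)/16}$, the Gaussian tail bound and a union bound.
\end{proof}

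We call an estimate \emph{accurate} if it satisfies the relevant statement of Lemma~\ref{lem:conc}. For an experimental estimate of one mean reward this is (a) with $b=e_i$. In \textsc{Parents} the statements are (d), and (b) with $v_k=\hat\vartheta_k$.

\begin{lemma}\label{lem:parents}
$\textsc{Parents}(V,\rho)$ takes at most $C(|V|+D)\{1+L/(\bar m\rho^2)\}$ rounds. If its estimates are accurate, then for all $i\in V$ the vector $\hat u_i$ has $i$th entry $1$, is supported on $\{i\}\cup\pa(i)$, and satisfies $\|\hat u_i-u_i\|_\infty\le\rho$.
\end{lemma}

\begin{proof}
The count of rounds is immediate. Let $w=\Theta a_i$ and $\hat w_k=\hat\vartheta_k^\top\hat a_i$. Then
\[
|\hat w_k-w_k|\le|(\hat\vartheta_k-\Theta e_k)^\top a_i|+|\hat\vartheta_k^\top(\hat a_i-a_i)|\le2\kappa t=\rho/(8\kappa^2).
\]
By \eqref{eq:dual}, $w=w_iu_i$ with $w_i\ge1/\kappa$. So $\hat w_i\ge1/(2\kappa)$ and
\[
\Big\|\frac{\hat w}{\hat w_i}-u_i\Big\|_\infty=\frac{\|(\hat w-w)-(\hat w_i-w_i)u_i\|_\infty}{\hat w_i}\le2\kappa(1+\kappa)\frac\rho{8\kappa^2}\le\frac\rho2 .
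\]
Thresholding at $\rho/2$ removes every entry at which $u_i$ vanishes, and adds at most $\rho/2$ to the error.
\end{proof}

\begin{lemma}\label{lem:valid}
Let Assumption~\ref{ass:gap} hold with $\delta>0$, and let $|\gamma_i|\ge\mu^*-\delta$. If $S\subseteq\pa(i)$ and $|\beta_{ki}|\le\delta/\kappa^3$ for all $k\in\pa(i)\setminus S$, then $\gamma_i(S)=\gamma_i$.
\end{lemma}

\begin{proof}
We use induction on the size of $R=\pa(i)\setminus S$. The claim holds if $R$ is empty. Otherwise, the structural equation of $X_i$ gives
\[
\Cov(X_R,X_i\mid X_S)=\Cov(X_R\mid X_S)\,(\beta_{ki})_{k\in R}.
\]
This vector has norm at most $\sqrt{|R|}\,\delta/\kappa^2$, so some $k\in R$ has $|\Cov(X_k,X_i\mid X_S)|\le\delta/\kappa^2$.

Let $\phi$ be the coefficient vector in the regression of $Y$ on $(X_i,X_S,X_k)$. Since $\|\phi\|^2/\kappa\le\Var(Y)\le\kappa$, we have $|\phi_k|\le\kappa$. The omitted-variable formula gives
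\[
|\gamma_i(S)-\gamma_i(S\cup\{k\})|=|\phi_k|\,\frac{|\Cov(X_k,X_i\mid X_S)|}{\Var(X_i\mid X_S)}\le\delta .
\]
By induction $\gamma_i(S\cup\{k\})=\gamma_i$. As $\delta<2\delta$, Assumption~\ref{ass:gap} forces $\gamma_i(S)=\gamma_i$.
\end{proof}

\section{Analysis of the screening stage}

In this section $d^2<K$, so $D=d^2$. Assumption~\ref{ass:gap} is not used. The first lemma applies the polynomial-approximation argument for the decay of matrix inverses~\cite{demko}.

\begin{lemma}\label{lem:local}
Suppose that the estimate in Line~\ref{l:graph} of Algorithm~\ref{alg:screen} is accurate. Then $\Gamma$ has maximum degree at most $\kappa^2/\lambda^2$. For every $i$, the restriction of $u_i$ to $\{k:\operatorname{dist}_\Gamma(i,k)>h\}$ has norm at most $1/(2\kappa Md)$.
\end{lemma}

\begin{proof}
An edge of $\Gamma$ has $|\Sigma_{jk}|>\lambda$, and a row of $\Sigma$ has norm at most $\kappa$. This gives the degree bound. A non-edge has $|\Sigma_{jk}|\le3\lambda$.

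Let $F=\{i\}\cup\pa(i)$. The vector $a_i$ vanishes on $\pa(i)$, so restricting $\Sigma u_i=\omega_i^2a_i$ to $F$ gives $(u_i)_F=\omega_i^2\Sigma_{FF}^{-1}e_i$. Let $G$ be $\Sigma_{FF}$ with the off-diagonal entries at non-edges set to zero. Then $\|G-\Sigma_{FF}\|\le3d\lambda\le1/(2\kappa)$. Hence the eigenvalues of $G$ lie in $[1/(2\kappa),2\kappa]$, and $\|G^{-1}-\Sigma_{FF}^{-1}\|\le6\kappa^2d\lambda$.

Consider the series
\[
G^{-1}e_i=\frac1{2\kappa}\sum_{l\ge0}\Big(I-\frac G{2\kappa}\Big)^le_i .
\]
The terms with $l\le h$ are supported within distance $h$ of $i$. Since $\|I-G/(2\kappa)\|\le1-1/(4\kappa^2)$, the other terms have total norm at most $2\kappa e^{-h/(4\kappa^2)}$. The norm in question is therefore at most $6\kappa^3d\lambda+2\kappa^2e^{-h/(4\kappa^2)}$, and each summand is at most $1/(4\kappa Md)$.
\end{proof}

\begin{lemma}\label{lem:screen}
As long as all estimates are accurate, every pass through the loop of Algorithm~\ref{alg:screen} begins with
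\begin{equation}\label{eq:inv}
|\supp(b)|\le d,\qquad\|\zeta-b\|\le Md\epsilon\le2\kappa^2,
\end{equation}
and has the following properties.
\begin{enumerate}
\item[(i)] $|\cL|\le CD$. If the pass returns, then $\cL$ contains every $i$ with $|\gamma_i|=\mu^*$.
\item[(ii)] If the pass ends without returning, then $\mu^*\le5\kappa\epsilon$.
\item[(iii)] The pass takes at most $C\{R_0+DL/(\bar m\epsilon^2)\}$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first pass, \eqref{eq:inv} is the bound $\|\zeta\|\le2\kappa^2$. Consider any pass that begins with \eqref{eq:inv}, and write $r=r(b)$. Then $\|b\|\le4\kappa^2$ and $\|r\|\le\kappa Md\epsilon$. Accuracy in the sense of Lemma~\ref{lem:conc}(a) and (c) gives $\|\hat r-r\|_\infty\le\nu$.

\emph{Step 1: accuracy of $z$.} For $i\in V$, Lemma~\ref{lem:parents} gives $\|\hat u_i-u_i\|\le\sqrt d\rho_0=1/(2\kappa Md)$, and so $\|\hat u_i\|_1\le2\kappa\sqrt{2d}$. Thus
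\[
|\hat u_i^\top\hat r-u_i^\top r|\le\|\hat u_i-u_i\|\,\|r\|+\|\hat u_i\|_1\nu\le\frac\epsilon2+\frac{2\sqrt2}{10}\epsilon\le\epsilon .
\]
For $i\notin V$, all of $H$ lies at distance more than $h$ from $i$, and $|r_k|\le3\nu$ for $k\notin H$. Lemma~\ref{lem:local} gives
\[
|u_i^\top r|\le\frac{\|r\|}{2\kappa Md}+3\nu\|u_i\|_1\le\frac\epsilon2+\frac{3\sqrt2}{10}\epsilon\le\epsilon .
\]
In both cases \eqref{eq:refine} yields
\begin{equation}\label{eq:z}
\big|z_i-\zeta_i-\beta_{pi}\gamma^\top(\zeta-b)\big|\le\epsilon .
\end{equation}

\emph{Step 2: the list.} If $i\notin\ch(p)$, then $\zeta_i=\omega_i^2\gamma_i$ and $|z_i-\zeta_i|\le\epsilon$. So a node of $\cL$ outside $\ch(p)\cup\supp(b)$ has $|\zeta_i-b_i|>\epsilon$. By \eqref{eq:inv}, $|\cL|\le2d+M^2d^2$.

A node outside $\cL\cup\ch(p)$ has $\omega_i^2|\gamma_i|\le3\epsilon$, and a child of $p$ has $\gamma_i=0$ by acyclicity. Hence $|\gamma_i|\le3\kappa\epsilon$ for every $i\notin\cL$. If the pass returns, then $\mu^*>4\kappa\epsilon-\epsilon\ge3\kappa\epsilon$, which proves (i). If it does not, then $|\gamma_i|\le5\kappa\epsilon$ on $\cL$, which proves (ii).

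\emph{Step 3: the invariant.} Suppose that the pass does not return, and let $b^+$ be the new value of $b$. By (ii) and Lemma~\ref{lem:structure}(iii), $\|\gamma\|\le10\kappa^3d\epsilon$. The vector $\zeta^\circ=(\omega_p^2\beta_{pj})_{j\le K}$ is $d$-sparse, and $\|\zeta-\zeta^\circ\|\le\kappa\|\gamma\|$. Let $F=\supp(b^+)\cup\ch(p)$, so that $|F|\le2d$. By \eqref{eq:z} and $\|\zeta-b\|\le2\kappa^2$,
\[
\|(z-\zeta^\circ)_F\|\le\kappa\|\gamma\|+\kappa\cdot2\kappa^2\|\gamma\|+\sqrt{2d}\,\epsilon\le3\kappa^3\|\gamma\|+\sqrt{2d}\,\epsilon .
\]
The vector $b^+$ is a best $d$-sparse approximation of $z$, and both $b^+$ and $\zeta^\circ$ vanish outside $F$. Therefore $\|(z-b^+)_F\|\le\|(z-\zeta^\circ)_F\|$, and
\[
\|b^+-\zeta\|\le2\|(z-\zeta^\circ)_F\|+\kappa\|\gamma\|\le7\kappa^3\|\gamma\|+3d\epsilon\le73\kappa^6d\epsilon\le Md\epsilon/2 .
\]
This is \eqref{eq:inv} for the next pass.

\emph{Step 4: the duration.} Every $k\in H$ has $|r_k|>\nu$, so $|H|\le\|r\|^2/\nu^2\le Cd^3$. Since $h\le C\log(2d)$ and $\kappa^2/\lambda^2\le Cd^4$,
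\[
|V|\le|H|(1+\kappa^2/\lambda^2)^h\le(2d)^{C_1\log(2d)}
\]
for a suitable $C_1=C_1(\kappa)\ge3$. Also $|V|\le K$, and the minimum in \eqref{eq:R0} is at least $d^2$. By Lemma~\ref{lem:parents}, Line~\ref{l:z} takes at most $CR_0$ rounds. Line~\ref{l:resid} uses at most $d+1$ batches of size at most $CdL/\epsilon^2$. Line~\ref{l:test} uses at most $Cd^2$ batches of size at most $CL/\epsilon^2$. Adding these proves (iii).
\end{proof}

\section{Proof of main results in Section~\ref{sec:regret}}\label{sec:upperproof}

\begin{proof}[Proof of Theorems~\ref{thm:dep} and~\ref{thm:indep}]
We may assume $\mu^*>0$. Let $\Psi(W,s)=\min\{\sqrt{WT},W/s\}$. Both theorems follow from
\begin{equation}\label{eq:master}
\Reg_T\le C\big\{\Psi(L/\bar n,\Delta)+\Psi(DL/\bar m,\max\{\Delta,\delta\})+R_0\big\}.
\end{equation}

We use one summation bound repeatedly. Consider passes whose scales $\epsilon$ are distinct terms of a halving sequence in $[s,\kappa]$. Suppose that each takes at most $C(R_0+W/\epsilon^2)$ rounds and plays arms of gap at most $C\epsilon$. Their total regret is at most
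\begin{equation}\label{eq:dyadic}
C\sum_\epsilon\epsilon\big(R_0+\min\{T,W/\epsilon^2\}\big)\le C\{R_0+\Psi(W,s)\}.
\end{equation}
Indeed, $\sum\epsilon\le2\kappa$ and $\sum W/\epsilon\le2W/s$, while splitting at $\epsilon=\sqrt{W/T}$ gives $\sum\min\{\epsilon T,W/\epsilon\}\le4\sqrt{WT}$.

First suppose that all estimates are accurate.

\emph{Screening.} There is no cost if $d^2\ge K$. Otherwise, Line~\ref{l:graph} and the first pass take at most $C(R_0+d^4L/\bar m)\le CR_0$ rounds, each of regret at most $2\kappa$. Any later pass, at scale $\epsilon$, follows a pass at scale $2\epsilon$ that did not return. So $\mu^*\le10\kappa\epsilon$ by Lemma~\ref{lem:screen}(ii), and every gap is at most $20\kappa\epsilon$. Moreover $\mu^*\ge2\delta$ by Assumption~\ref{ass:gap}, and $\mu^*\ge\Delta/2$ because reversing the sign of an optimal arm gives gap $2\mu^*$. Thus $\epsilon\ge\max\{\Delta,\delta\}/(20\kappa)$. By Lemma~\ref{lem:screen}(iii) and \eqref{eq:dyadic}, screening is covered by the last two terms of \eqref{eq:master}.

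\emph{Elimination.} We claim that at the start of the pass at scale $\epsilon$, the set $\mathcal S$ contains an optimal arm and all its gaps are at most $8\epsilon$. This holds at $\epsilon=\kappa/2$, by Lemma~\ref{lem:screen}(i) or because $\cL=\{1,\dots,K\}$.

Assume the claim up to the current pass. If \textsc{Parents} is called in this or an earlier pass of the elimination, then $8\epsilon\le\delta$ at the call, so each node involved has $|\gamma_i|\ge\mu^*-\delta$. Lemmas~\ref{lem:parents} and~\ref{lem:valid} give $\gamma_i(S_i)=\gamma_i$. In either branch, therefore, every mean in $\mathcal S$ is estimated to within $\epsilon$. An optimal arm survives, and every survivor has gap at most $4\epsilon$. This proves the claim for the next pass.

A pass with $8\epsilon<\Delta$ thus has no regret. An experimental pass has $\epsilon>\delta/8$, and the call to \textsc{Parents} occurs at a scale in $(\delta/16,\delta/8]$. Since $|\mathcal S|\le CD$, each of these takes at most $C\{D+DL/(\bar m\epsilon^2)\}$ rounds. As $D\le R_0$, \eqref{eq:dyadic} with $s=\max\{\Delta,\delta\}/16$ bounds their regret by the last two terms of \eqref{eq:master}. A least-squares batch takes at most $C\{d+L/(\bar n\epsilon^2)\}$ rounds, and $d\le R_0$. By \eqref{eq:dyadic} with $s=\Delta/8$, these batches contribute at most $C\{R_0+\Psi(L/\bar n,\Delta)\}$.

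\emph{Inaccurate estimates.} Each use of Lemma~\ref{lem:conc} draws on its own fresh batches, so at most $T$ uses begin within the horizon. If all earlier estimates are accurate, the hypotheses of the next use hold: $\|b\|\le4\kappa^2$ by \eqref{eq:inv}, $\|\hat\vartheta_k\|\le2\kappa$ by Lemma~\ref{lem:conc}(d), and $|S_i|\le d$ by Lemma~\ref{lem:parents}. Conditionally on the past, it then fails with probability at most $T^{-2}$. So some estimate is inaccurate with probability at most $1/T$, which adds at most $2\kappa$ to the expected regret. This proves \eqref{eq:master}.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:lower} and~\ref{sec:latent}}

In every construction, nodes that are not mentioned are isolated standard Gaussians.

\subsection{A change-of-measure bound}

The next lemma adapts the averaging argument of \cite{auer2002b} to allow for arms that are informative but costly.

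\begin{lemma}\label{lem:needle}
Let $\cM_0,\dots,\cM_s$ be models, with $2\le s\le K$, and let $0<\epsilon\le g$. Suppose that the following hold for each $\ell\in\{1,\dots,s\}$.
\begin{enumerate}
\item[(i)] In $\cM_\ell$, arms at nodes other than $\ell$ have gap at least $\epsilon$, and arms at nodes $i>s$ have gap at least $g$.
\item[(ii)] The divergence $\KL(\cM_0\|\cM_\ell)$ of one sample is at most $\alpha$ under an intervention on $\ell$. It is at most $\xi$ for an observational sample and under an intervention on any other node $i\le s$. It is at most $\chi$ under an intervention on a node $i>s$.
\end{enumerate}
If an integer $T'\in[1,T]$ satisfies
\begin{equation}\label{eq:budget}
\frac{m\alpha(T'-1)}s+\{n_0+(n+m)(T'-1)\}\xi+m\chi\lfloor\epsilon T'/g\rfloor\le\frac18,
\end{equation}
then every policy has regret at least $\epsilon T'/4$ in one of $\cM_1,\dots,\cM_s$.
\end{lemma}

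\begin{proof}
Modify the policy as follows. If it is about to play a node $i>s$ for the $(\lfloor\epsilon T'/g\rfloor+1)$th time, it plays node $1$ from then on. Let $T_\ell$ count the plays of node $\ell$ by the modified policy in the first $T'$ rounds. In $\cM_\ell$, the gaps of the original policy sum to at least $\epsilon(T'-T_\ell)$ on every path. This is clear if no switch occurs by round $T'$, and otherwise the sum is at least $\epsilon T'$.

The count $T_\ell$ is determined by the history before the data of round $T'$ arrive. Let $\KL_\ell$ be the divergence between the laws of this history in $\cM_0$ and $\cM_\ell$. By the chain rule, the average of $\KL_\ell$ over $\ell$ is at most the left side of \eqref{eq:budget}. Pinsker's and Jensen's inequalities give
\[
\frac1s\sum_\ell\E_\ell T_\ell\le\frac1s\sum_\ell\Big(\E_0T_\ell+T'\sqrt{\KL_\ell/2}\Big)\le\frac{T'}s+\frac{T'}4\le\frac{3T'}4 .\qedhere
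\]
\end{proof}

Except in the proof of Theorem~\ref{thm:lower}(a), we will have $\alpha\le C_2\epsilon^2$ for an absolute constant $C_2\ge1$, and we will choose
\begin{equation}\label{eq:choice}
\epsilon=\max\big\{2\delta,\sqrt{s/(mT)}\big\},\qquad T'=\Big\lceil\frac s{16C_2m\epsilon^2}\Big\rceil\le T .
\end{equation}
The first term of \eqref{eq:budget} is then at most $1/16$. If the other two sum to at most $1/16$, the lemma gives a regret of at least
\begin{equation}\label{eq:lb}
\frac1{128C_2}\min\Big\{\sqrt{\frac{sT}m},\ \frac s{m\delta}\Big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}

For (a), let $X_1,X_2,\varepsilon_p$ be independent standard Gaussians. In $\cM_0$ let $Y=(X_1+X_2)/2+\varepsilon_p$, and in $\cM_\ell$, $\ell=1,2$, add $\epsilon X_\ell$ to this equation. Take $\epsilon=1/(4\sqrt{(\bar n+m)T})$. Both assumptions hold for a large absolute $\kappa_0$, since $\mu^*\ge1/2\ge2\delta$ and only $Y$ has parents. Apply Lemma~\ref{lem:needle} with $s=2$, $g=\epsilon$, $\alpha=\xi=\chi=\epsilon^2/2$ and $T'=T$. As $n_0+nT\le(\bar n+1)T$, the left side of \eqref{eq:budget} is at most $2\epsilon^2(\bar n+m)T=1/8$. This proves (a).

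For (b), let $s=\min\{K,d+1\}$, so that $\max\{2,d\}\le s\le2d$, and use \eqref{eq:choice}. The hypothesis gives $s\epsilon^2\le1/16$ when $c$ is small. In $\cM_0$, $Y$ is a standard Gaussian root, and $X_j=\epsilon Y+\varepsilon_j$ with $\omega_j^2=1-\epsilon^2$ for $j\le s$. The model $\cM_\ell$ reverses one edge: $X_\ell$ is a standard Gaussian root, and $Y=\epsilon X_\ell+\varepsilon_p$ with $\omega_p^2=1-\epsilon^2$.

All these models have the same $\Sigma$, and $\|\Sigma-I\|\le\sqrt s\,\epsilon+s\epsilon^2\le1/2$. In $\cM_\ell$ the degrees are at most $d$, and the only nonzero effect is $\gamma_\ell=\epsilon\ge2\delta$. Since $\ell$ has no parents, Assumption~\ref{ass:gap} holds.

The laws in $\cM_0$ and $\cM_\ell$ differ only under $do(X_\ell=x)$. There the divergence is
\[
\KL\big(\mathcal N(0,1)\,\|\,\mathcal N(\epsilon x,1-\epsilon^2)\big)\le\frac{\epsilon^2}{1-\epsilon^2}\le2\epsilon^2 .
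\]
So we may take $g=\epsilon$ and $\xi=\chi=0$, and \eqref{eq:lb} proves (b). Revealing the common $\Sigma$ changes nothing.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

If $D<100$, then $d\ge\sqrt D>D/10$ and the claim follows from (b). Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt D/10\le q\le\sqrt D/5$. Put $s=q^2$, take $\epsilon$ as in \eqref{eq:choice}, and let $\eta=2\epsilon$. We write $O_q(\cdot)$ for bounds whose constants depend only on $q$. Since $\epsilon\le q\tau$ and $q\le d$, the choice of $c_d$ lets us assume that $\eta$ is below any given positive function of $q$.

\emph{Step 1: a system with $q^2$ tied nodes.} Take three families $\mathsf N,\mathsf P,\mathsf R$ of $q^2$ variables. Split each into $q$ blocks of size $q$, and let $\bar{\mathsf N}_v,\bar{\mathsf P}_v,\bar{\mathsf R}_v$ be $q^{-1/2}$ times the sums over block $v=1,\dots,q$. The $\mathsf N$ variables play the role of nodes $1,\dots,s$. We also index them by the points $\ell$ of the affine plane $\mathbb F_q^2$. This plane has $q(q+1)$ lines $\sigma$, divided into directions $v=0,\dots,q$. Let $\sigma(\ell,v)$ be the line through $\ell$ in direction $v$.

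All errors have variance one. The $\mathsf N$ and $\mathsf P$ variables are roots. The other variables satisfy the following equations, each with its own error $\varepsilon$:
\begin{align*}
\mathsf G_v&=\bar{\mathsf N}_v+\varepsilon,\qquad \mathsf H_v=\bar{\mathsf P}_v+\varepsilon,\qquad \mathsf J_v=\bar{\mathsf R}_v+\varepsilon\quad(\mathsf J_v\text{ only for }v<q),\\
\mathsf R_{v,j}&=-q^{-1/2}\big\{2(\mathsf G_v-\bar{\mathsf N}_v)+(\mathsf H_v-\bar{\mathsf P}_v)+(\mathsf J_{v-1}-\bar{\mathsf R}_{v-1})\big\}+\varepsilon,\\
Y&=q^{-1/2}\Big\{\sum_{v=1}^q(2\mathsf G_v+\mathsf H_v)+\sum_{v=1}^{q-1}\mathsf J_v+\bar{\mathsf R}_q\Big\}+\varepsilon,\\
\mathsf W&=q^{-1/2}\sum_{v=1}^q\mathsf H_v+\varepsilon,\qquad \mathsf Z_\sigma=q^{-1}\sum_{\ell\in\sigma}\mathsf N_\ell+\varepsilon .
\end{align*}
Here $\mathsf J_0=\bar{\mathsf R}_0=0$. There are $4q^2+4q\le K$ variables besides $Y$.

From now on, regard $\varepsilon_j$ as the linear form in the variables obtained by solving the $j$th equation above for its error. The errors of $\mathsf G,\mathsf H,\mathsf J$ cancel in $Y$, which gives the identity of linear forms
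\begin{equation}\label{eq:Y}
Y=\varepsilon_Y+\frac1q\Big(2\sum_{j\in\mathsf N}\varepsilon_j+\sum_{j\in\mathsf P}\varepsilon_j+\sum_{j\in\mathsf R}\varepsilon_j\Big).
\end{equation}

This system is well conditioned, uniformly in $q$. To see this, note that normalized block summation and its transpose have norm one, as does the shift $v\mapsto v-1$. The point--line incidence matrix divided by $q$ has norm at most $\sqrt{q(q+1)}/q<2$. The map from variables to errors is built from a bounded number of such maps. So is its inverse, because the braces in the equation for $\mathsf R_{v,j}$ equal $2\varepsilon_{\mathsf G_v}+\varepsilon_{\mathsf H_v}+\varepsilon_{\mathsf J_{v-1}}$, which removes the recursion in $v$. Hence the eigenvalues of the covariance lie in $[2/\kappa_0,\kappa_0/2]$ for an absolute $\kappa_0$.

\emph{Step 2: the perturbations.} Define the linear forms
\[
g_v=q^{-1/2}\mathsf H_v\ \ (1\le v\le q),\qquad g_0=\mathsf W-\sum_{v=1}^qg_v .
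\]
Let $I_0=\{\mathsf W\}$, and for $v\ge1$ let $I_v$ consist of $\mathsf H_v$ and block $v$ of $\mathsf P$. Then $g_v=\sum_{j\in I_v}\psi_j\varepsilon_j$, where $\psi_j$ equals $1$ at $\mathsf W$, $q^{-1/2}$ at each $\mathsf H_v$, and $q^{-1}$ at each $\mathsf P$ variable. For a direction $v$ and a point $\ell$, let
\[
S_v=\sum_{\sigma\text{ of direction }v}\mathsf Z_\sigma,\qquad
S_v^\ell=S_v-\mathsf Z_{\sigma(\ell,v)}+q^{-1}\sum_{\ell'\in\sigma(\ell,v),\ \ell'\ne\ell}\mathsf N_{\ell'} .
\]
Thus $S_v=S_v^\ell+\varepsilon_{\mathsf Z_{\sigma(\ell,v)}}+q^{-1}\mathsf N_\ell$.

The model $\cM_0$ subtracts $\eta f_j^0$ from the right side of equation $j$, and $\cM_\ell$ subtracts $\eta f_j^\ell$. The nonzero forms are
\begin{align*}
\cM_0:&\quad f_j^0=q\psi_jS_v\ \ (j\in I_v);\\
\cM_\ell:&\quad f_j^\ell=q\psi_jS_v^\ell\ \ (j\in I_v),\qquad f^\ell_{\mathsf Z_{\sigma(\ell,v)}}=qg_v,\qquad f^\ell_{\mathsf N_\ell}=\mathsf W,
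\end{align*}
for $v=0,\dots,q$. In the perturbed model the independent standard errors are $\varepsilon_j+\eta f_j$. Since $\varepsilon_{\mathsf N_\ell}=\mathsf N_\ell$ and $\mathsf W=\sum_{v=0}^qg_v$, we have the identity of quadratic forms
\begin{equation}\label{eq:firstorder}
\sum_j\varepsilon_jf_j^\ell=q\sum_{v=0}^qg_v\big(S_v^\ell+\varepsilon_{\mathsf Z_{\sigma(\ell,v)}}+q^{-1}\mathsf N_\ell\big)=q\sum_{v=0}^qg_vS_v=\sum_j\varepsilon_jf_j^0 .
\end{equation}

\emph{Step 3: Assumption~\ref{ass:model}.} A topological order for $\cM_\ell$ is
\[
(\mathsf N_{\ell'})_{\ell'\ne\ell},\ (\mathsf Z_\sigma)_{\sigma\not\ni\ell},\ \mathsf P,\ \mathsf H,\ \mathsf W,\ \mathsf N_\ell,\ (\mathsf Z_\sigma)_{\sigma\ni\ell},\ \mathsf G,\ \mathsf R_{1,\cdot},\ \mathsf J_1,\ \dots,\ \mathsf R_{q,\cdot},\ Y .
\]
For $\cM_0$, put all of $\mathsf N$ and then all of $\mathsf Z$ first.

Two points lie on exactly one common line. So for $\ell'\ne\ell$, the variable $\mathsf N_{\ell'}$ occurs in exactly one form $S_v^\ell$ and gains at most $q+1$ children. The numbers of parents and children in $\cM_\ell$ are bounded as follows:
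\[
\begin{array}{l|ccccccccc}
&\mathsf N&\mathsf P&\mathsf R&\mathsf G&\mathsf H&\mathsf J&\mathsf W&\mathsf Z&Y\\\hline
\text{parents}&1&2q&3q+3&q&3q&q&3q&2q+1&4q\\
\text{children}&3q+3&q+1&q+1&q+1&q+4&q+1&2&q+1&0
\end{array}
\]
All are at most $5q\le d$. The covariance changes by $O_q(\eta)$, so its eigenvalues stay in $[1/\kappa_0,\kappa_0]$ for small $\eta$.

\emph{Step 4: gaps and Assumption~\ref{ass:gap}.} In $\cM_\ell$, the effect of a node is the change in $Y$ when its own error increases by one. We compute it from \eqref{eq:Y}.

Neither $\mathsf N_\ell$ nor any of its descendants occurs in a form $f_j^\ell$, so $\gamma_\ell=2/q$. For $\ell'\ne\ell$, a unit increase in $\mathsf N_{\ell'}$ raises every $S_v^\ell$ by $1/q$. This changes the form $\varepsilon_j$ by $-\eta\psi_j$ for $j\in\bigcup_vI_v$. It therefore changes $\mathsf W$ by $-\eta\sum_j\psi_j^2=-3\eta$, and $\mathsf N_\ell$ by $3\eta^2$. Hence
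\[
\gamma_{\ell'}=2/q-\eta+6\eta^2/q\in[0,\,2/q-\epsilon].
\]
Every node outside $\mathsf N$ has $|\gamma_j|\le1/q+O_q(\eta)\le3/(2q)$. So condition (i) of Lemma~\ref{lem:needle} holds with $g=1/(2q)>\epsilon$.

Since $\epsilon\ge2\delta$ and $\epsilon>0$, we have $\mu^*\ge2\delta$, and the second part of Assumption~\ref{ass:gap} concerns only $\mathsf N_\ell$. Its only parent is $\mathsf W$, so we need only check $S=\emptyset$. At $\eta=0$, \eqref{eq:Y} gives $\Cov(Y,\mathsf W)=q^2\cdot q^{-2}=1$. Therefore
\[
\gamma_\ell(\emptyset)=\frac{\gamma_\ell-\eta\Cov(Y,\mathsf W)}{1+\eta^2\Var(\mathsf W)}=\gamma_\ell-\eta+O_q(\eta^2),
\]
and $|\gamma_\ell(\emptyset)-\gamma_\ell|\ge\eta/2\ge2\delta$, as required.

\emph{Step 5: divergences.} For densities $p_0,p_1$ and $\Lambda=\log(p_0/p_1)$,
\begin{equation}\label{eq:KL}
\KL(p_0\|p_1)\le2(\E_0\Lambda^2+\E_1\Lambda^2).
\end{equation}
Indeed, $\KL(p_0\|p_1)\le\int(p_0-p_1)\Lambda$. By Cauchy--Schwarz, the square of this integral is at most $\int(\sqrt{p_0}-\sqrt{p_1})^2$ times the right side of \eqref{eq:KL}. Finally, $\int(\sqrt{p_0}-\sqrt{p_1})^2\le\KL(p_0\|p_1)$.

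Under an intervention on node $i$, the density of the other variables is $(2\pi)^{-K/2}\exp\{-\frac12\sum_{j\ne i}(\varepsilon_j+\eta f_j)^2\}$. By \eqref{eq:firstorder}, the log-likelihood ratio of $\cM_0$ to $\cM_\ell$ is
\[
\Lambda=-\eta\,\varepsilon_i(f_i^\ell-f_i^0)+\frac{\eta^2}2\sum_{j\ne i}\big\{(f_j^\ell)^2-(f_j^0)^2\big\}.
\]
For an observational sample, the first term is absent and the sum runs over all $j$. The first term also vanishes if $i$ is $\mathsf N_{\ell'}$ with $\ell'\ne\ell$. It equals $\pm\eta\mathsf W$ if $i$ is $\mathsf N_\ell$. By Lemma~\ref{lem:structure}(ii), every variable has mean and variance bounded by an absolute constant under all these laws. So \eqref{eq:KL} gives condition (ii) of Lemma~\ref{lem:needle} with
\[
\xi=O_q(\epsilon^4),\qquad\chi=O_q(\epsilon^2),\qquad\alpha=O(\epsilon^2)+O_q(\epsilon^4)\le C_2\epsilon^2,
\]
where $C_2$ is absolute once $\eta$ is small.

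\emph{Step 6: conclusion.} By \eqref{eq:choice}, $m(T'-1)\le q^2/\epsilon^2$. Since $\epsilon<g$, we also have $\lfloor\epsilon T'/g\rfloor\le2\epsilon(T'-1)/g$. The last two terms of \eqref{eq:budget} therefore sum to
\[
O_q\big(n_0\epsilon^4+(n/m)\epsilon^2+\epsilon\big).
\]
As $\epsilon\le q\tau$, this is at most $1/16$ when $c_d$ is small. Now \eqref{eq:lb} with $s=q^2\ge D/100$ proves (c).\qed

\subsection{Proof of Proposition~\ref{prop:latent}}

Use \eqref{eq:choice} with $s=K$ and $\delta=0$, so that $\epsilon\le1$. In $\cM_0$, all variables are independent standard Gaussians. In $\cM_\ell$, let $Y=\epsilon X_\ell+\varepsilon_p$ with $\varepsilon_p=\varepsilon'-\epsilon\varepsilon_\ell$, where $\varepsilon'$ is an independent standard Gaussian.

Unless $X_\ell$ is intervened on, $Y=\varepsilon'$ and the law is that of $\cM_0$. In particular, $\Sigma=I$. Under $do(X_\ell=x)$, the reward is $\mathcal N(\epsilon x,1+\epsilon^2)$ and is independent of the other variables, so the divergence is $\frac12\log(1+\epsilon^2)\le\epsilon^2$. Lemma~\ref{lem:needle} applies with $g=\epsilon$ and $\xi=\chi=0$, and \eqref{eq:lb} gives the claim.\qed

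\end{document}
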